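# Interference Limits for Coupled Best-Arm Identification with Gradient-Dominated Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identification of the best of $K$ objectives whose parameters are tied by an affine constraint, when each query triggers a projected gradient step and there are no resets. Existing certificates for this problem need only smoothness and the Polyak–Łojasiewicz (PL) inequality, but existing cost bounds assume strong convexity. We determine the price of dropping that assumption for an exact oracle, bounded initial suboptimality, $L\ge4\mu$, and steps at most the inverse effective smoothness. Let $\Gamma$ be the access factor, which is linear in $K$, and let $\kappa$ be the combined condition number of the arms and the coupling. For $K\ge3$ and small gap $\Delta$, the minimax cost over all dimensions is $\Theta(\Gamma\{K\log\kappa+\log(1/\Delta)\})$, with universal constants. It is therefore quadratic in $K$, whereas convex arms have nearly linear cost. The quadratic lower bound persists under consensus in dimension $O(\log K)$, with Hessians arbitrarily close to a fixed positive semidefinite matrix. With gradient clipping, the minimax cost is exponential in $K$. If the PL inequality holds only on a sublevel set, reliable identification is impossible unless the level is exponential in $K$.

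## 1 Introduction

When candidate models share parameters, training one changes the starting point of the others. Anonymous (2026) formalize selection in this setting as coupled best-function identification. Their Geometric Block Certificates algorithm optimizes the arms in turn and compares intervals around their standalone optima. Their lower bounds show that an access factor, a sum of one term per arm, is necessary.

The intervals are valid for smooth PL arms, a standard model of overparameterized losses. The termination proof also uses convexity, which makes the updates nonexpansive and limits the drift of the shared state. Without coupling, convexity is unnecessary, because gradient descent converges linearly on each PL arm. We ask whether it is unnecessary under coupling too.

**Problem.** Every arm is smooth and PL, every block is accessible, and every arm starts within one unit of its optimal value. Any one arm is thus easy to evaluate, provided it is evaluated first. The question is whether an adaptive schedule can keep the remaining arms easy.

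**Contributions.** In the worst case, no schedule can. Our results concern the exact oracle under Assumption 1, with $K\ge3$ unless stated otherwise.

- **Minimax cost.** For small gaps the cost is $\Theta(\Gamma\{K\log\kappa+\log(1/\Delta)\})$ (Theorem 1). Arbitrarily slight nonconvexity already forces order $\Gamma K$, with a constant depending on its size (Theorem 2).
- **Nontermination.** For large $\kappa$, Geometric Block Certificates can run forever on two PL arms (Proposition 1).
- **Clipping.** Clipped updates cost exponentially many queries in $K$. The exponential factor adds to $\log(1/\Delta)$ when the gap is known and multiplies it when the gap is unknown (Theorem 3).
- **Local gradient domination.** If the PL inequality holds only up to suboptimality $V\ge1$, the best worst-case success probability at small gaps has order $\min\{1,(1+\log V/\log\kappa)/K\}$, even with unlimited queries (Theorem 4).

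## 2 Related Work

**Best-function identification.** Dorn et al. (2025) give each arm its own optimizer, so arms do not interfere. The closest work is Anonymous (2026). We take from it the protocol, the certificates, the anchor argument for convex arms, and the idea of changing an arm only in a region that is slow to reach. Its lower bounds concern strongly convex arms and are linear in $K$ for comparable arms. In ours, reaching one such region makes the others more distant.

**Gradient-dominated optimization.** Linear convergence and finite path length under the PL inequality are known (Polyak, 1963; Karimi et al., 2016; Gupta et al., 2021), and our upper bounds iterate these estimates. Liu et al. (2022) establish local PL inequalities for wide networks. Yue et al. (2023) and Masiha et al. (2026) prove oracle lower bounds for a single gradient-dominated objective.

**Interference and ratchets.** Evron et al. (2022) analyze forgetting in sequential linear regression, where the updates are projections. Our first construction uses flat pieces to switch off partial derivatives, a device familiar from nonconvex lower bounds (Carmon et al., 2020). Our second adapts the ratchet potentials of statistical physics (Reimann, 2002). The unknown-gap argument uses geometric scales, as in batched bandits (Perchet et al., 2016).

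**Table 1:** Summary under Assumption 1 for a known small gap. The exponent notation in the second row takes $K\ge8$.

| Setting | Convex PL arms (sufficient) | General PL arms (minimax) |
|---|---|---|
| Constant gain | $O(\Gamma\log(K\kappa/\Delta))$ | $\Theta(\Gamma\{K\log\kappa+\log(1/\Delta)\})$ |
| Clipping | $O(\Gamma\{K\sqrt\kappa+\log(1/\Delta)\})$ | $\Theta(\alpha^{-1}\kappa^{\Theta(K)}+\Gamma\log(1/\Delta))$ |
| PL up to level $V$ | No error if $V\ge16K^2\kappa$ | Success probability $\Theta(\min\{1,\frac{1+\log V/\log\kappa}{K}\})$ |

## 3 Problem Setup

**Notation.** The letters $c,C,\Delta_0,\kappa_0$ denote positive universal constants, and $c,C$ may change between occurrences. Norms are Euclidean or spectral, and $(u)_+=\max\{u,0\}$.

**Arms and coupling.** Arm $i$ is a function $f_i:\mathbb R^{d_i}\to\mathbb R$ with attained minimum $f_i^\star$ and *excess* $e_i=f_i-f_i^\star$. It is $L$-smooth if its gradient is $L$-Lipschitz, and $\mu$-PL if $\|\nabla f_i\|^2\ge2\mu e_i$. The best arm minimizes $f_i^\star$. The gap is the difference between the two smallest optima.

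The joint state $x=(x_1,\dots,x_K)$ lies in an affine set $\mathcal F$. Let $P$ be the orthogonal projector onto its direction space, let $E_i$ embed block $i$, and put $S_i=E_i^\top PE_i$. Consensus, $x_1=\dots=x_K$, has $S_i=I/K$.

**Oracle and transitions.** In round $t$ the learner selects an arm $i$ and observes $f_i(x_i)$ and $\nabla f_i(x_i)$ exactly. The state then becomes
$$x^+=x-\theta_tPE_i\nabla f_i(x_i).$$
The gain is a prescribed constant $\theta_t=\theta$, except in Section 4.2. Frozen batches are allowed, but with an exact oracle they add only cost.

**Assumption 1 (Controls).** Fix $L\ge4\mu>0$, $\chi\ge1$, $\kappa=L\chi/\mu$, and $0<\alpha\le1/\kappa$. Every arm is $L$-smooth and $\mu$-PL and has initial excess at most one. For some $\rho>0$,
$$\rho I\preceq S_i\preceq\chi\rho I\quad\text{for all }i,\qquad\theta=\frac{\alpha}{\mu\rho}.$$
Dimensions are unrestricted.

Thus $\theta\le1/(LR)$, where $R=\chi\rho$ is the upper access bound. We write $\Gamma=K/\alpha$. The access factor of Anonymous (2026) is $K+\Gamma$ in this setting.

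**Correctness and cost.** A rule may be adaptive and randomized. It knows the controls, the constraint, and the initial state. It is $\delta$-correct on a class if, on every instance, it stops almost surely and returns the best arm with probability at least $1-\delta$. Its cost is its number of queries. Throughout, $\delta\le1/4$.

## 4 Main Results

### 4.1 What does it cost to drop convexity?

**Theorem 1 (Minimax cost).** *Let $K\ge3$ and $0<\Delta\le\Delta_0$. Every rule that is $\delta$-correct on the instances satisfying Assumption 1 with gap at least $\Delta$ has worst-case expected cost at least*
$$c\,\Gamma\{K\log\kappa+\log(1/\Delta)\}.$$
*A deterministic rule that does not know $\Delta$ makes no error on this class and costs at most $C\Gamma\{K\log\kappa+\log(1/\Delta)\}$.*

*Proof.* See Appendices A.1 and A.5.

Optimizing one arm multiplies the largest excess by at most $9\kappa$. For large $\kappa$, our construction forces a factor $c\kappa$ per evaluated arm. Each arm owns a coordinate and is minimized only when that coordinate is much larger than the others. It sees the other coordinates through a staircase, whose flat parts prevent it from pushing them far back.

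A second construction needs neither poor conditioning nor substantial nonconvexity.

**Theorem 2 (Almost convex arms).** *For every $\gamma>0$ there are $c_\gamma,\Delta_\gamma>0$ with the following property. For $K\ge3$ and $0<\Delta\le\Delta_\gamma$, there are $K$ consensus instances satisfying Assumption 1, with gap $\Delta$ and block dimension $1+\lceil16\log K\rceil$, whose arms all obey*
$$\|\nabla^2f_i-2\mu\operatorname{diag}(0,I)\|\le\gamma\mu\quad\text{almost everywhere}.$$
*Every rule that is $\delta$-correct on them has expected cost at least $c_\gamma\Gamma\{K+\log(1/\Delta)\}$ on one of them.*

*Proof.* See Appendices A.4 and A.5.

**Proposition 1 (Nontermination).** *If $\kappa\ge\kappa_0$, there is a two-arm instance satisfying Assumption 1, with a unique best arm, on which Geometric Block Certificates with zero noise proxies and contraction parameter $q_i=1-\alpha$ never stops.*

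*Proof.* See Appendix A.6.

Strong convexity therefore cannot be replaced by the PL inequality in Theorem 2 of Anonymous (2026).

### 4.2 Clipped updates

Let $\theta_t=\theta\min\{1,\sqrt\mu/\|\nabla f_i(x_i)\|\}$. This is a radial response with no gain floor.

**Theorem 3 (Clipping).** *Let $K\ge3$ and use clipped updates under Assumption 1. There is $Q\ge\max\{1+c,c\kappa\}$, depending only on $\kappa$, such that:*

*(a) For a known gap bound $\Delta\le\Delta_0$, the minimax expected cost lies between*
$$c\{\alpha^{-1}Q^{K/4-1}+\Gamma\log(1/\Delta)\}\quad\text{and}\quad C\{\alpha^{-1}(9\kappa)^{(K-1)/2}+\Gamma\log(1/\Delta)\}.$$

*(b) For a rule that is $\delta$-correct at all positive gaps, let $\mathsf C(\Delta)$ be its worst-case expected cost over gaps at least $\Delta$. Then*
$$\limsup_{\Delta\downarrow0}\frac{\mathsf C(\Delta)}{\log(1/\Delta)}\ge c\,\alpha^{-1}Q^{K/4-1}.$$
*Some error-free rule makes the left side at most $C\Gamma(9\kappa)^{K/2}$.*

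*Proof.* See Appendices A.1 and A.5.

### 4.3 Gradient domination on a sublevel set

**Theorem 4 (Local PL).** *Let $K\ge3$, $V\ge1$, and $0<\Delta\le\Delta_0$. Use constant gain, and weaken Assumption 1 by requiring the PL inequality only where $e_i\le V$. Over instances with gap at least $\Delta$, the best worst-case probability of returning the best arm is*
$$\Theta\left(\min\left\{1,\frac{1+\log V/\log\kappa}{K}\right\}\right).$$
*If $V\ge(9\kappa)^{K-1}$, an error-free rule exists.*

*Proof.* See Appendices A.1 and A.5.

With resets, $V=1$ would suffice for every $K$.

**Discussion.** The lower bounds also apply to noise classes that contain the exact oracle. Their proofs allow the learner to shorten any step, so tuning the gain below its prescribed value does not help.

**Limitations.** The hard instances have dimension growing with $K$, and the rate in fixed dimension remains open. The constants are not optimized, and $c_\gamma$ is very small. The upper bounds are for the exact oracle. We do not decide whether the state-envelope factors of Anonymous (2026) are necessary for strongly convex arms.

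## A Proofs and Technical Details

**Where the proofs are.** Appendix A.1 proves all upper bounds. Appendix A.2 states the properties of a hard family, and Appendices A.3 and A.4 construct two such families. Appendix A.5 derives the lower bounds, and Appendix A.6 proves Proposition 1.

By rescaling the state, we take $\mu=1$, so $\kappa=L\chi$. We repeatedly use $\|\nabla f_i\|^2\le2Le_i$, which also shows that $\sqrt{e_i}$ is $\sqrt{L/2}$-Lipschitz.

### A.1 Upper bounds

A *segment* is a sequence of consecutive queries to one arm.

**Lemma 1 (Excess envelope).** *For any gains $\theta_t\in[0,\theta]$, every excess is at most $(9\kappa)^{n-1}$ at the start of segment $n$. For convex arms it is also at most $16n^2\kappa$.*

*Proof.* Let $g$ and $e$ be the queried gradient and excess, and write $\|g\|_S^2=g^\top S_ig\ge2\rho e$. Since $\theta L\chi\rho\le1$, the descent lemma gives
$$e^+\le e-\tfrac12\theta_t\|g\|_S^2.\tag{1}$$
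Also $\|x^+-x\|=\theta_t\|g\|_S$. Hence, for $e>0$,
$$\sqrt e-\sqrt{e^+}\ge\frac{\theta_t\|g\|_S^2}{4\sqrt e}\ge\sqrt{\rho/8}\,\|x^+-x\|.$$
A segment starting at excess $e$ thus has path length at most $\sqrt{8e/\rho}$. Each block moves by at most $\sqrt{\chi\rho}$ times this length, so each $\sqrt{e_j}$ increases by at most $2\sqrt{\kappa e}$. The first claim follows from $(1+2\sqrt\kappa)^2\le9\kappa$.

For convex arms, let $x^\circ$ be the initial state and $\bar x^i$ the limit of an infinite arm-$i$ segment from $x^\circ$ with gain $\theta$. Then $\|\bar x^i-x^\circ\|\le\sqrt{8/\rho}$. An arm-$i$ update is a gradient step on a convex $L\chi\rho$-smooth function on $\mathcal F$, so it is nonexpansive. It also fixes $\bar x^i$. Each segment therefore adds at most $2\sqrt{8/\rho}$ to $\|x-x^\circ\|$. At the start of segment $n$, this gives $\sqrt{e_j}\le1+4(n-1)\sqrt\kappa\le4n\sqrt\kappa$. □

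A *sweep at precision $\ell$* queries each arm in turn until $\|\nabla f_i\|^2/2\le e^{-\ell}$. It records the interval $[f_i-\|\nabla f_i\|^2/2,\ f_i]$, which contains $f_i^\star$. The rule stops if one interval lies strictly below all the others. Such a stop is correct, and it occurs whenever $\ell>\log(2/\Delta)$.

*Constant gain.* By (1), $e^+\le(1-\alpha)e$. Segment $n$ therefore costs $O(\alpha^{-1}\{n\log(9\kappa)+\ell\})$. Use sweeps $h=0,1,\dots$ with $\ell_h=2^hK\log(9\kappa)$. Since $n\le K(h+1)$ in sweep $h$, that sweep costs $O(\Gamma\ell_h)$. Summing proves the upper bound of Theorem 1.

*Clipping.* Now (1) gives $e^+\le e-\frac\alpha2\min\{e,\sqrt e\}$. Thus $\sqrt e$ falls by at least $\alpha/4$ per step while $e\ge1$, and $e$ then falls geometrically. Segment $n$ costs
$$O(\alpha^{-1}\{(9\kappa)^{(n-1)/2}+\log\kappa+\ell\}).$$
One sweep with $\ell=\log(3/\Delta)$ gives the upper bound of Theorem 3(a). For (b), take $\ell_h=(9\kappa)^{K(h+1)/2}$. Sweep $h$ costs $O(\Gamma\ell_h)$, and for small $\Delta$ the last precision is at most $(9\kappa)^{K/2}\log(2/\Delta)$.

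*Local PL.* Choose $n=\min\{K,1+\lfloor\log V/\log(9\kappa)\rfloor\}$ arms uniformly without replacement. Sweep them once with $\ell=\log(3/\Delta)$ and return the one with the smallest upper endpoint. Lemma 1 uses the PL inequality only for the queried arm, whose excess stays at most $V$ by induction. The rule succeeds whenever the best arm is chosen, which has probability $n/K$.

The convex column of Table 1 follows from a single sweep and the second bound of Lemma 1.

### A.2 Escalating families

Let $D_1,\dots,D_K$ be positive diagonal matrices with $I\preceq D_i^2\preceq\chi I$ and $\sum_iD_i^2=\rho^{-1}I$. Let $F_1,\dots,F_K$ have minimum zero, with each $F_i\circ D_i^{-1}$ being $0.9$-PL and $0.4L$-smooth. Fix a starting point $z_1$.

A *run* is any sequence
$$z_{t+1}=z_t-a_t\nabla F_{i_t}(z_t),\qquad0\le a_t\le2/\kappa.$$
We call $a_t$ its gain. A *$v$-tour of length $n$* consists of times $t_1<\dots<t_n$ and arms $j_1,\dots,j_n$ such that $j_k\ne j_{k+1}$ and $F_{j_k}(z_{t_k})\le v$.

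The family is *$(Q,c_0)$-escalating* if $F_i(z_1)\le1/c_0$ for all $i$ and every $v$-tour of every run, with $0<v\le c_0$, has these properties:

- **(E1)** If all $j_k$ are distinct, then $\sum_{t<t_n}a_t\ge c_0n\{(n-1)\log Q+\log(1/v)\}$.
- **(E2)** $\sum_{t<t_n}a_t\sqrt{F_{i_t}(z_t)}\ge c_0Q^{(n-1)/2}$.
- **(E3)** Some $t<t_n$ has $a_t>0$ and $F_{i_t}(z_t)\ge c_0Q^{n-1}$.

### A.3 The staircase construction

**Proposition 2.** *For $K\ge2$ and sufficiently large $\kappa$, there is an escalating family with $Q=c\kappa\ge4$ and universal $c_0$.*

*Proof.* Let $g$ vanish on $(-\infty,1]$ and equal $2\cdot16^m$ on $[2\cdot16^m,16^{m+1}]$ for each integer $m\ge0$. Join these pieces by rescaled copies of one smooth increasing step. Then
$$0\le g'\le C,\qquad|gg''|\le C,\qquad g(w)\le2w\ \ (w\ge0),\qquad g(w)\ge w/16\ \ (w\ge2).$$

Use coordinates $z=(w_j,y_j)_{j\le K}$ and start at zero. Let $D_i$ equal $1$ on $(w_i,y_i)$ and $\sqrt\chi$ elsewhere, so $\rho^{-1}=1+(K-1)\chi$. We fix a small universal $\beta$, then a smaller universal $c_1$, and put $\Lambda^2=c_1\kappa$. Define
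$$T_i=\Big(100^2+\beta^2w_i^2+\Lambda^2\sum_{j\ne i}g(w_j)^2\Big)^{1/2},\qquad U_i=\big(1+\beta^2y_i^2+\beta^2g(w_i/4)^2\big)^{1/2},$$
$$A_i=(T_i-w_i)_+,\qquad B_i=(U_i-y_i)_+,\qquad F_i=\tfrac12(A_i^2+B_i^2).$$
Assume $\Lambda\ge256$ and put $Q=(\Lambda/128)^2$. The residual $A_i$ forces the coordinates to grow, and $B_i$ prevents a fast arrival at the minimizers.

*Step 1 (regularity).* Taking $w_i$ large and then $y_i$ large gives $F_i=0$. The gradient of $F_i$ in $(w_i,y_i)$ differs from $-(A_i,B_i)$ by at most $C\beta\|(A_i,B_i)\|$. Since $D_i$ is the identity on these coordinates, the PL bound holds for small $\beta$.

For smoothness, differentiate in the coordinates $D_iz$ and put $\varepsilon^2=\Lambda^2/\chi=c_1L$. The function $T_i$ is the norm of a vector whose nonconstant entries $Y_k$ each depend on a different single coordinate. They satisfy $|Y_k'|^2+|Y_kY_k''|\le C(\beta^2+\varepsilon^2)$. Consequently
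$$\|\nabla T_i\|^2+T_i\|\nabla^2T_i\|\le C(\beta^2+\varepsilon^2).$$
The same holds for $U_i$ with right side $C\beta^2$. Moreover $A_i\le2T_i/\beta$ and $B_i\le2U_i/\beta$ everywhere. The gradient of $F_i$ is locally Lipschitz, and almost everywhere its derivative has norm at most
$$(1+C\beta+C\varepsilon)^2+C(\beta+\varepsilon^2/\beta)\le1.1+L/8\le0.4L.$$

*Step 2 (coordinates cannot fall far).* We show inductively that all coordinates stay nonnegative.

A step of arm $i\ne j$ fixes $y_j$ and cannot increase $w_j$. Since $A_i\le T_i$, it lowers $w_j$ by at most
$$aT_i\,\partial_{w_j}T_i=a\Lambda^2g(w_j)g'(w_j)\le w_j/2.$$
It does so only if $w_j\in(16^m,2\cdot16^m)$ for some $m\ge0$.

A step of arm $j$ increases $y_j$ by an amount in $[0,2aB_j]$ and gives
$$w_j^+=w_j+aA_j(1-\partial_{w_j}T_j)-aB_j\,\partial_{w_j}U_j.\tag{2}$$
The middle term is nonnegative. Since $B_j\le U_j$, the subtracted term is at most $Ca\beta^2w_j\le w_j/2$. It vanishes unless $w_j\in(4\cdot16^m,8\cdot16^m)$ for some $m\ge0$.

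Thus $w_j$ can decrease only from an interval $(4^m,2\cdot4^m)$, and by at most half. It never falls back below a threshold $2\cdot4^m$ that it has reached. Hence
$$w_j(t)\ge2\quad\Longrightarrow\quad w_j(t')\ge w_j(t)/4\quad\text{for all }t'\ge t.\tag{3}$$

*Step 3 (the second residual decays slowly).* Steps of other arms leave $B_j$ unchanged. Indeed, they move $w_j$ only within an interval $[16^m/2,2\cdot16^m]$, on which $g(w_j/4)$ is constant.

The function $U_j$ is nondecreasing in $y_j\ge0$, and $0\le\partial_{w_j}U_j\le1$. In a step of arm $j$, (2) therefore gives $U_j^+\ge U_j-aB_j$. Since $a\le1/12$,
$$B_j^+\ge(1-3a)B_j\ge e^{-4a}B_j.$$
In particular, $B_j=U_j-y_j>0$ at all times. If arm $j$ receives total gain $s$ between times $t'\le t$, then $y_j(t)-y_j(t')\le2se^{4s}B_j(t)$. Therefore
$$U_j(t)\le y_j(t')+2e^{6s}B_j(t).\tag{4}$$

*Step 4 (tours).* Let $v\le1/2$ and $W_k=w_{j_k}(t_k)$. Since $A_{j_k}(t_k)\le1$, we have $W_k\ge T_{j_k}(t_k)/2\ge50$. By (3), from time $t_k$ on, every $i\ne j_k$ has $T_i\ge\Lambda W_k/64$. Hence
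$$W_{k+1}\ge\sqrt Q\,W_k,\qquad W_k\ge50\,Q^{(k-1)/2}.$$

For (E1), let $s_k$ be the total gain given to arm $j_k$ before $t_k$. Applying (4) from the start gives $\beta W_k/64\le2e^{6s_k}\sqrt{2v}$. Thus
$$12s_k\ge(k-1)\log Q+\log\frac{\beta^2}{32v}.$$
Sum over the distinct arms and take $c_0$ small.

For (E2), only steps of arm $j_n$ increase $w_{j_n}$, each by at most $2a\sqrt{2F_{j_n}}$, and this coordinate reaches $W_n$.

For (E3), put $i=j_n$. If $n=1$, the first positive-gain step of arm $i$ has $w_i=0$ and $A_i\ge100$. If $n\ge2$, then at time $t_{n-1}$ we have $\Lambda g(w_i)\le T_{j_{n-1}}\le2W_{n-1}$, so $w_i\le W_{n-1}<W_n$. Arm $i$ must therefore take a positive-gain step in $[t_{n-1},t_n)$. At the first one,
$$A_i\ge(\Lambda/64-1)W_{n-1}\ge50\,Q^{(n-1)/2}.\qquad\square$$

### A.4 The ratchet construction

**Proposition 3.** *For every sufficiently small $\gamma>0$, there is an escalating family with $D_i=I$ in dimension $1+\lceil16\log K\rceil$ such that $\|\nabla^2F_i-\operatorname{diag}(0,I)\|\le C\gamma$. Its parameters $Q>1$ and $c_0$ depend only on $\gamma$.*

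*Proof.* Let $m=\lceil16\log K\rceil$. Choose unit vectors $p_1,\dots,p_K\in\mathbb R^m$ at pairwise distance at least one. They exist because two random normalized sign vectors have inner product above $1/2$ with probability at most $e^{-m/8}\le K^{-2}$.

Call $\xi(u)=1-\|u\|^2$ the *depth* of $u\in\mathbb R^m$, and set
$$\xi_0=1/500,\qquad\xi_1=e^{-6/\gamma}\xi_0,\qquad\xi_2=e^{-2-6/\gamma}\xi_1,\qquad r_0=\xi_2/4.$$
Choose smooth cutoffs with values in $[0,1]$:

- $\omega(u)$ is $1$ for $\xi(u)\ge\xi_1$ and $0$ for $\xi(u)\le\xi_1/2$.
- $\zeta_i(u)$ is $0$ if $\|u-p_i\|\le r_0$ or $\|u\|\ge2$. It is $1$ if $\|u-p_i\|\ge2r_0$ and $\|u\|\le1$.
- $\vartheta(\sigma)$ is $0$ for $\sigma\le1/4$ and $1$ for $\sigma\ge1/2$.

We build $\omega$ and $\zeta_i$ from radial functions, so their first two derivatives have bounds depending only on $\gamma$. Let $h$ be a fixed smooth $2$-periodic function with $h'=-1$ except within $1/8$ of the even integers. Define
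$$H_i(\varphi,u)=\zeta_i(u)\{\omega(u)h(\varphi)+(1-\omega(u))h(\varphi-1)\}.$$

Take $\eta>0$ sufficiently small in terms of $\gamma$. Constants in $O(\cdot)$ below depend only on $\gamma$. For $z=(s,w)\in\mathbb R\times\mathbb R^m$, put
$$\sigma=\eta^2s,\qquad u=w/\sigma,\qquad\varphi=\eta^{-3}\log\sigma,$$
$$F_i(z)=\tfrac12\|w-\sigma p_i\|^2+\gamma\eta^2\sigma^2\vartheta(\sigma)H_i(\varphi,u).$$
The last term is taken to be zero for $\sigma\le1/4$. Start at $\sigma=1$, $w=0$.

The perturbation pushes $\varphi$ forward except near the integers. Its barriers sit at even integers when $u$ is deep and at odd integers when $u$ is shallow. Travel between two targets requires time in both regimes.

*Step 1 (regularity).* We have $\partial_s\varphi=1/(\eta\sigma)$ and $\partial_su=-\eta^2u/\sigma$. The Hessian of the perturbation is therefore $O(\eta)$, apart from the term $\gamma\vartheta\,\partial_\varphi^2H_i$ in its $ss$ entry. This proves the Hessian bound, and hence smoothness.

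Since $H_i=0$ for $\|u-p_i\|\le r_0$,
$$F_i=(\tfrac12+O(\eta^2))\|w-\sigma p_i\|^2,\qquad\|\nabla_wF_i\|=(1+O(\eta^2))\|w-\sigma p_i\|.$$
This gives the PL bound, $\min F_i=0$, and $F_i\ge\|w-\sigma p_i\|^2/4$.

*Step 2 (one update).* Suppose $\sigma\ge1/2$ and $\|u\|\le1$, and query arm $i$ with gain $a\le1/2$. Write $r=\|u-p_i\|$ and
$$\lambda=1-\langle u,p_i\rangle=(\xi+r^2)/2\le r.$$
In particular, $\xi\le2r$. Direct differentiation gives
$$\nabla_wF_i=\sigma\{u-p_i+\gamma\eta^2\nabla_uH_i\},$$
$$\partial_sF_i=\sigma\{\eta^2\lambda+\gamma\eta\,\partial_\varphi H_i+\gamma\eta^4(2H_i-\langle u,\nabla_uH_i\rangle)\}.$$
The function $H_i$ and its first derivatives are $O(\lambda)$, because they vanish unless $\lambda\ge r_0^2/2$. It follows that
$$u^+=u-a(u-p_i)+O(a\eta\lambda),\qquad\varphi^+=\varphi-a\gamma\,\partial_\varphi H_i+O(a\eta\lambda).\tag{5}$$
Without the error term, the new depth would be $(1-a)\xi+a(1-a)r^2$. For small $\eta$, using $1-5a/4\ge e^{-2a}$, we obtain
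$$\xi^+\ge e^{-2a}\xi+ar^2/4,\qquad\|u^+-p_i\|\le(1-a/2)r,\qquad\|u^+-u\|\le3a.\tag{6}$$

*Step 3 (a monotone counter).* Define
$$\Psi=\varphi-\sqrt\eta\,\min_j\|u-p_j\|,\qquad N=\lfloor\Psi+1/2\rfloor.$$
For small $\gamma$ and $\eta$, we have $0\le\varphi-\Psi\le1/8$ and $|\Psi^+-\Psi|\le1/8$.

If $r\ge2r_0$, then $\zeta_i=1$, and (5)–(6) give
$$\Psi^+-\Psi\ge-a\gamma\,\partial_\varphi H_i-a\gamma/2.\tag{7}$$
If $r<2r_0$, the nearest target is $p_i$, so
$$\Psi^+-\Psi\ge-a\gamma\,\partial_\varphi H_i+ar\{\sqrt\eta/2-O(\eta)\}\ge-a\gamma\,\partial_\varphi H_i.$$
When $\varphi$ is more than $1/8$ from every integer, $\partial_\varphi H_i=-\zeta_i$. In both cases $\Psi$ then cannot decrease. Any step that lowered $N$ would start at such a point, so $N$ is nondecreasing.

Initially $N=0$, so $\varphi\ge-1/2$ and $\sigma>1/2$ persist. By (6), $\|u\|\le1$ also persists. Step 2 therefore applies throughout every run.

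*Step 4 (each trip advances the counter).* Take $4\sqrt v\le r_0$, so that $\|u(t_k)-p_{j_k}\|\le r_0$. Put $t_0=1$ and call $[t_{k-1},t_k]$ trip $k$.

The open balls of radius $1/4$ around the targets are at distance at least $1/2$ from one another and from the origin. Consider the first entry during trip $k$ into a ball other than the one in which the trip began. Take the stretch of steps ending with that entry and beginning with the last preceding exit from the starting ball. For $k=1$, begin at time one.

Every step of this stretch has $r\ge1/4$, because by (6) an arm cannot move $u$ out of its own ball. The stretch covers distance at least $1/2$, so its total gain is at least $1/6$. Along it,
$$\xi^+\ge e^{-2a}\xi+(1-e^{-2a})/128.$$
It therefore ends at depth at least $(1-e^{-1/3})/128>\xi_0$.

The trip ends at depth at most $2r_0<\xi_2$. Since $\xi^+\ge e^{-2a}\xi$, it contains two further stretches, each of total gain at least $3/\gamma$:

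- The first begins where the preceding stretch ends and stops when the depth falls below $\xi_1$. Its steps have $\omega=1$.
- The second begins just after the last state of the trip with depth above $\xi_1/2$, hence at depth at least $\xi_1/(2e)$. It stops when the depth falls below $\xi_2$. Its steps have $\omega=0$.

All steps of both have $r\ge\xi_2/2=2r_0$.

Suppose $N$ were constant during the trip. If $N$ is odd, then $\partial_\varphi H_i=-1$ on the first of these stretches. If $N$ is even, the same holds on the second. By (7), $\Psi$ would increase by at least $3/2$, a contradiction. Thus $N(t_k)\ge k$.

*Step 5 (tours).* Put $Q=e^{2\eta^3}$. Throughout trip $k$, $\sigma\ge Q^{(k-1)/2}/2$. The crossing stretch of trip $n$ has total gain at least $1/6$ and $F_{i_t}\ge\sigma^2/64$. This proves (E2) and (E3).

During trip $k$ the depth falls from at least $\xi_0$ to at most $4\sqrt v/\sigma\le8\sqrt v\,Q^{-(k-1)/2}$. By (6), the trip has total gain at least
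$$\tfrac14(k-1)\log Q+\tfrac12\log\frac{\xi_0}{8\sqrt v}.$$
Summing proves (E1) for small $c_0$. □

### A.5 Lower bounds in Theorems 1–4

Fix a small universal $\gamma\le1/12$. Use Proposition 2 when $\kappa$ is large enough, and Proposition 3 otherwise. Then $c_0$ is universal and $Q\ge\max\{1+c,c\kappa\}$. In particular, $\log Q\ge c\log\kappa$.

**The instances.** Put $M=2/c_0$ and
$$\mathcal F=\{(D_1z,\dots,D_Kz)/\sqrt{2M}\},\qquad f_i^0(x)=M^{-1}F_i(\sqrt{2M}D_i^{-1}x),$$
starting at the state given by $z_1$. The projector has blocks $\rho D_iD_j$, so $S_i=\rho D_i^2$. In the variable $z$, the protocol is a run with $a_t=2\rho\theta_t\le2\alpha$. Each $f_i^0$ is $1.8$-PL and $0.8L$-smooth, with initial value at most $1/2$. Call this tied instance $I_0$.

Suppose $0\le\psi'\le1+\gamma$ and $|u\psi''(u)|\le\gamma$ almost everywhere, with $\psi'$ Lipschitz. The Hessian of $\psi\circ f_i^0$ is almost everywhere
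$$\psi'\nabla^2f_i^0+\psi''\nabla f_i^0(\nabla f_i^0)^\top.\tag{8}$$
Its norm is at most $(1+3\gamma)\,0.8L\le L$.

Instance $I_j$ replaces only arm $j$ by $\psi\circ f_j^0$, where
$$\psi(u)=u-\Delta\Big(1-\frac{\gamma u}{2\Delta}\Big)_+^2.$$
This function meets the conditions above. Also $\psi'\ge1$ and $\psi(u)-\psi(0)\le(1+\gamma)u$, so the new arm is $1$-PL. Thus $I_j$ satisfies Assumption 1, with best arm $j$ and gap $\Delta$. It differs from $I_0$ only where $F_j<v:=2M\Delta/\gamma$. Choose $\Delta_0$ so that $v\le\min\{c_0,\sqrt\Delta\}$.

**Indistinguishability.** Run a rule on $I_0,\dots,I_K$ with the same internal randomness. It need not stop on $I_0$. Let $\tau_j$ be the first round in which its run on $I_0$ queries arm $j$ with $F_j\le v$, and let $\tau_j=\infty$ if there is none.

The runs on $I_0$ and $I_j$ agree until that query is answered. If $\tau_j<\infty$, the cost on $I_j$ is at least $\tau_j$. Otherwise the two runs coincide. Since the run on $I_0$ returns at most one arm, for every $T\le\infty$,
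$$\sum_j\Pr\nolimits_j(\text{return }j\text{ at cost}\le T)\le1+\mathbb E_0\#\{j:\tau_j<\infty,\ \tau_j\le T\}.\tag{9}$$
Let $J$ be the number of finite $\tau_j$. In increasing order, these times form a $v$-tour with distinct arms.

**Theorems 1 and 2.** Correctness and (9) give $\mathbb E_0J\ge3K/4-1$. Put $n=\lceil K/2\rceil$. If every such tour needs at least $t_*$ rounds to reach length $n$, then
$$\max_j\mathbb E_j[\text{cost}]\ge\frac{t_*}K\,\mathbb E_0(J-n+1)_+\ge\frac{3K/4-n}K\,t_*\ge\frac{t_*}{12}.\tag{10}$$
By (E1), $a_t\le2\alpha$, and $n-1\ge K/4$, we may take $t_*=c\Gamma\{K\log Q+\log(1/\Delta)\}$. This proves Theorem 1.

For Theorem 2, use Proposition 3 for every $\kappa$, with $\gamma$ arbitrarily small. By (8), all Hessians are within $C\gamma$ of $2\operatorname{diag}(0,I)$. Rescaling $\gamma$ finishes the proof.

**Theorem 3.** Clipping and the PL inequality give $a_t\sqrt{F_{i_t}(z_t)}\le C\alpha$. By (E2), every tour of length $n$ satisfies
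$$Q^{(n-1)/2}\le C\alpha t_n.\tag{11}$$
Together with (E1) and (10), this proves (a).

For (b), suppose $\mathsf C(e^{-\ell})\le C_*\ell$ for all large $\ell$. Write $\tau_j(\ell)$ for the times corresponding to $\Delta=e^{-\ell}$. The run on $I_0$ does not depend on $\ell$. Markov's inequality and (9) give
$$\mathbb E_0\#\{j:\tau_j(\ell)\le4C_*\ell\}\ge K/2-1>0.$$
By (E1) with $n=1$, always $\tau_j(\ell)\ge c_2\ell/\alpha$ for a universal $c_2$. Hence $b:=8C_*\alpha/c_2\ge2$.

Fix a large $\ell_0$ and put $\ell_k=b^k\ell_0$. The time windows $[c_2\ell_k/\alpha,\,4C_*\ell_k]$ are disjoint. For $k=1,\dots,m$, list the times $\tau_j(\ell_k)$ that fall in window $k$. Delete the first entry of a window if its arm repeats that of the last retained entry. The result is a $c_0$-tour with expected length at least $m(K/2-2)$.

By (11), its length is always at most $2m\log b/\log Q+O(1)$, where the remainder does not depend on $m$. Letting $m\to\infty$ gives $b\ge Q^{K/4-1}$, which proves (b).

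**Theorem 4.** In every instance, including $I_0$, compose every arm with the function $\psi_V$ that is the identity up to $V$ and has
$$\psi_V'(u)=(1-\gamma\log(u/V))_+\qquad(u\ge V).$$
For small $\Delta_0$, this modification and the one defining $I_j$ act on disjoint ranges of values. By (8), the arms remain $L$-smooth. They are unchanged where their excess is at most $V$, so they are PL there.

The trajectory on $I_0$ is still a run, with gains multiplied by $\psi_V'(f_{i_t}^0)\in[0,1]$. A positive gain now requires $F_{i_t}<MVe^{1/\gamma}$. By (E3),
$$J\le1+\frac{\log(CV)}{\log Q}\le C\Big(1+\frac{\log V}{\log\kappa}\Big).$$
By (9) with $T=\infty$, the success probability on some $I_j$ is at most $C(1+\log V/\log\kappa)/K$. □

### A.6 Proof of Proposition 1

Use Proposition 2 with $K=2$, and run the algorithm on the unclipped instance $I_0$ of Appendix A.5. In phase $h$ it gives each arm in turn a segment of
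$$1+\max\Big\{1,\Big\lceil\frac{h\log2}{-\log(1-\alpha)}\Big\rceil\Big\}$$
updates. Since $a=2\alpha$ and $\kappa$ is large, each segment of a phase $h\ge2$ has total gain in $[h,2h]$. Number these segments $k=1,2,\dots$. Let $W_k$ be the queried arm's own coordinate $w_i$ at the end of segment $k$.

By (2), a step with $w_i\le T_i/2$ increases $w_i$ by at least $aT_i/4$. If $T_i\ge T_*\ge100$ throughout a segment, then $w_i$ reaches $T_*/2$, and by (3) it ends at least at $T_*/8$. Thus $W_1\ge12$. In segment $k+1$, (3) gives $T_i\ge\Lambda W_k/64$, so
$$W_{k+1}\ge(\Lambda/512)W_k.$$

Let $t$ be a time in segment $k\ge5$, endpoints included, where this segment queries arm $i$ in phase $h$. Let $t'$ be the end of segment $k-4$. Since $0\le y_i\le U_i$, the definition of $U_i$ gives $y_i(t')\le U_i(t')\le W_{k-4}$. For large $\Lambda$, (3) also gives
$$U_i(t)\ge\beta g(W_{k-2}/16)\ge\beta W_{k-2}/256\ge2W_{k-4}.$$
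Arm $i$ receives total gain at most $4h$ between $t'$ and $t$. By (4) and $k\ge2h-3$,
$$2B_i(t)\ge e^{-24h}W_{k-4}\ge e^{-24h}(\Lambda/512)^{2h-8}.$$
The right side tends to infinity when $\Lambda>512e^{12}$. Moreover, $B_i$ is always positive and is constant during the other arm's segments. Both $F_1$ and $F_2$ are therefore bounded away from zero along the entire schedule.

For small enough $\Delta$, the algorithm consequently has the same transcript on $I_1$ and $I_2$. Its certificates are valid on both, because they require only smoothness and the PL inequality. The two instances have different best arms, so it never stops on either. □
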